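# Limiting Misinformation Without Shortest Paths: A Short Proof of Submodularity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Budak, Agrawal and El Abbadi asked how to seed a "good" campaign so that it saves as many users as possible from a "bad" one, when both spread as independent cascades and the good campaign wins ties. Their main theorem says that the expected number of saved users is submodular if the good campaign succeeds on every edge. The original proof and its later repair describe the saved users through shortest paths. We give a self-contained proof that uses no paths or distances: two set inclusions remove the competition from the update rule of the good campaign, and the remaining rule preserves unions. The proof allows any fixed delay and any set of adversaries, and needs only that the good campaign is at least as likely as the bad one to succeed on each edge. It also gives monotonicity and covers the campaign-oblivious model. For every pair of constant edge probabilities violating this condition, we give a network on which submodularity fails.

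**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Theory

**Keywords:** misinformation, competing campaigns, independent cascades, submodular functions

## 1. INTRODUCTION

A false report in a social network can be fought by giving a correction to a few users and letting it spread. Choosing those users is the *eventual influence limitation problem (EIL)* of Budak, Agrawal and El Abbadi [1]. The greedy approximation guarantee for EIL rests on their Theorem 4.2: the expected number of saved nodes is submodular when every attempt to pass on the correction succeeds.

The difficulty is that each campaign obstructs the other. A new seed changes where the bad campaign goes, and this might clear the way for a different seed. Two seeds might then save a node that neither saves alone. Earlier arguments exclude this by characterizing the saved nodes through distances, and that characterization has proved easy to get wrong.

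In this work we avoid the characterization. Suppose that the good campaign wins ties and is at least as effective as the bad one on every edge. We show that it then spreads exactly as it would if its obstacle were the *unopposed* bad campaign. That obstacle does not depend on the seeds, so a seed set saves precisely the union of what its members save separately. Submodularity follows at once.

Section 2 discusses earlier work and Section 3 defines the model. The whole proof is in Section 4.1, and the rest of Section 4 gives a counterexample for a weaker good campaign and the greedy guarantee. Section 5 compares the proof with its predecessors, and Section 6 concludes.

## 2. RELATED WORK

Kempe, Kleinberg and Tardos [4] prove submodularity for a single cascade by fixing all coin flips in advance and writing the outcome as a union over seeds. We use the same plan. Budak et al. [1] apply it to EIL through a shortest-path criterion and an auxiliary inoculation graph. They also show that EIL is NP-hard, a separate result that we do not revisit. Simpson, Srinivasan and Thomo [8] discovered that the criterion is not sufficient. They add a notion of obstructed nodes, indicate how the proof can be recovered, and use the resulting coverage formulation for sampling. The coverage formulation is thus not new. Our contribution is a shorter derivation of it under a weaker hypothesis.

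When the campaigns share their edge probabilities, comparing two distances does suffice. Tong et al. [9, 10] and Shi et al. [6] prove submodularity this way under several tie rules. These arguments do not cover the main theorem of [1], where the campaigns travel on different graphs. Simpson, Hashemi and Lakshmanan [7] study a model in which the truth is slower, and trace its failure of submodularity to cooperation between seeds. Influence limitation is also treated in [2, 11]. We cite those two works from memory and have not compared their proofs with ours.

Our closest technical predecessor comes from percolation theory. Garet and Marchand [3] study the coexistence of two infections on $\mathbb{Z}^d$. They couple the infections with one uniform variable per edge and describe them by set recurrences, as we do. Their Lemma 2.3 contains the two inclusions of our Claim 1, for infections that start together and share tied sites. We prove the version we need in full. The step we add is to substitute these inclusions back into the recurrence, which separates the seeds from one another.

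## 3. DIFFUSION OF MISINFORMATION

### 3.1 Diffusion Models

We use the *Multi-Campaign Independent Cascade Model (MCICM)* of [1]. Let $G=(N,E)$ be a finite directed graph. Each edge $e$ has a probability $p_C(e)$ for the bad campaign $C$ and a probability $p_L(e)$ for the limiting campaign $L$.

A node that joins campaign $X\in\{C,L\}$ at step $t$ makes one attempt along each edge $e$ leading to an inactive node. The attempt succeeds independently with probability $p_X(e)$, in which case the head of $e$ joins $X$ at step $t+1$. A node reached by both campaigns at the same step joins $L$. No node ever leaves its campaign.

We say that $L$ *dominates* $C$ if $p_L(e)\ge p_C(e)$ for every edge $e$. Both settings for which [1] asserts submodularity are special cases:

- the *high-effectiveness property*, where $p_L(e)=1$ for all $e$;
- the *campaign-oblivious model (COICM)*, where $p_L(e)=p_C(e)$ for all $e$.

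### 3.2 Problem Definition

Campaign $C$ starts at step $0$ from a set $A_C$ of adversaries. Campaign $L$ starts at a fixed step $r\ge0$ from a seed set $S\subseteq N$. Seeds infected by $C$ before step $r$ are wasted. A seed that $C$ reaches exactly at step $r$ may be regarded either as wasted or as winning the tie. Both conventions occur in [1], and our proof covers either one.

A node is *saved* if $C$ would infect it in the absence of $L$ but does not infect it in the presence of $L$. The two runs use the same random choices, as specified below. We write $\pi(S)$ for the expected number of saved nodes. EIL asks for a set of at most $k$ seeds maximizing $\pi$.

## 4. EVENTUAL INFLUENCE LIMITATION

### 4.1 Submodularity of EIL

A set function $f$ is *monotone* if every marginal gain $f(S\cup\{v\})-f(S)$ is nonnegative. It is *submodular* if the gain of $v$ never increases when other elements are added to $S$.

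We first fix the randomness. Draw independent uniform numbers $U_e\in[0,1)$, and call $e$ *$X$-live* if $U_e<p_X(e)$. Let an attempt by $X$ along $e$ succeed exactly when $e$ is $X$-live. Each edge is tried at most once, and whether and by whom it is tried is decided before $U_e$ is read. Hence this reproduces MCICM for every seed set.

Let $\Gamma_X(A)$ be the set of heads of $X$-live edges with tail in $A$. The operator $\Gamma_X$ preserves unions, and domination gives $\Gamma_C(A)\subseteq\Gamma_L(A)$.

The set $I_t$ that the unopposed bad campaign infects by step $t$ is given by

$$I_0=A_C,\qquad I_{t+1}=I_t\cup\Gamma_C(I_t).$$

Let $C_t$ and $L_t$ be the disjoint sets held by the two campaigns at step $t\ge r$ when the seed set is $S$. Let $K$ be the set where seeds are wasted, so that $K=I_r$ or $K=I_{r-1}$ according to the convention, with $I_{-1}=\emptyset$. The rules of the model read

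$$L_r=S\setminus K,\qquad C_r=I_r\setminus L_r,\tag{1}$$

$$L_{t+1}=L_t\cup\bigl(\Gamma_L(L_t)\setminus C_t\bigr),\qquad C_{t+1}=C_t\cup\bigl(\Gamma_C(C_t)\setminus L_{t+1}\bigr).\tag{2}$$

Formula (2) lets older nodes repeat their attempts. This changes nothing, because every neighbor they could activate is already active. All these sets have stopped growing by step $T=r+|N|$, so the saved set is $I_T\setminus C_T$.

The idea of the proof is that a node taken from $C$ by $L$ can use every edge that $C$ would have used. So $L$ may change which message a node hears, but it cannot make the node wait longer for one.

**CLAIM 1.** *If $L$ dominates $C$, then $C_t\subseteq I_t\subseteq C_t\cup L_t$ for all $t\ge r$.*

PROOF. For $t=r$ this follows from (1). If it holds for $t$, then by (2) and $\Gamma_C(L_t)\subseteq\Gamma_L(L_t)$,

$$
\begin{aligned}
C_{t+1}&\subseteq C_t\cup\Gamma_C(C_t)\subseteq I_t\cup\Gamma_C(I_t)=I_{t+1},\\
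I_{t+1}&\subseteq C_t\cup L_t\cup\Gamma_C(C_t)\cup\Gamma_L(L_t)=C_{t+1}\cup L_{t+1}.\qquad\square
\end{aligned}
$$

**THEOREM 4.1.** *In MCICM with any adversary set and any fixed delay, if $L$ dominates $C$, then $\pi$ is monotone and submodular.*

PROOF. By Claim 1, the sets $C_t$ and $I_t$ agree outside $L_t$. We may therefore replace $C_t$ by $I_t$ in the update rule for $L$:

$$L_r=S\setminus K,\qquad L_{t+1}=L_t\cup\bigl(\Gamma_L(L_t)\setminus I_t\bigr).\tag{3}$$

Neither $K$ nor $I_t$ depends on $S$. Thus (3) obtains $L_T$ from $S$ by composing fixed maps, each of which preserves unions, and so

$$L_T(S)=\bigcup_{s\in S}L_T(\{s\}).$$

By Claim 1, each node of $I_T$ lies in exactly one of $C_T$ and $L_T$. The saved set is therefore

$$I_T\cap L_T(S)=\bigcup_{s\in S}R_s,\qquad\text{where } R_s=I_T\cap L_T(\{s\}).$$

Adding a seed $v$ increases its size by $\bigl|R_v\setminus\bigcup_{s\in S}R_s\bigr|$. This number is nonnegative and does not increase as $S$ grows. Both properties survive taking the expectation over the $U_e$. □

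Taking $p_L\equiv1$ gives Theorem 4.2 of [1]. Taking $p_L=p_C$ gives Claim 2 of [1], the submodularity of EIL in COICM.

### 4.2 EIL with a Weaker Limiting Campaign

Budak et al. observe that submodularity can fail when $C$ has two routes to a node and each seed closes only one. Lengthening the routes in their example shows that, for constant edge probabilities, domination is exactly the condition that guarantees submodularity on all networks.

**THEOREM 4.2.** *Let $0\le q<p\le1$. There is an instance with one adversary, delay $0$, and $p_C\equiv p$, $p_L\equiv q$ for which $\pi$ is not submodular.*

PROOF. Since $q/p<1$, we can choose $m\ge1$ with $2q^m<p^{m+1}$. Put $P=p^{m+1}$ and $Q=q^m$. Let $G$ consist of two directed paths from the adversary $a$ to a node $w$, each with $m+1$ edges, sharing only their endpoints. Let $x$ and $y$ be the two successors of $a$.

The proof of $C_t\subseteq I_t$ did not use domination, so $\pi(S)=\mathbb{E}|I_T|-\mathbb{E}|C_T(S)|$. We evaluate

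$$\Delta=\pi(\{x,y\})-\pi(\{x\})-\pi(\{y\})+\pi(\emptyset)$$

node by node. The infection probability of a node other than $w$ depends on at most one of the two seeds, so such a node contributes $0$.

The node $w$ is infected with probability $2P-P^2$ when there are no seeds, and with probability $0$ when both are used. With one seed, $w$ is infected exactly when $L$ fails to cross the $m$ edges ahead of it and $C$ crosses the whole other path. This has probability $(1-Q)P$. Hence

$$\Delta=2(1-Q)P-(2P-P^2)=P(P-2Q)>0,$$

whereas submodularity requires $\Delta\le0$. □

### 4.3 The Greedy Solution for EIL

Let $f$ be monotone and submodular with $f(\emptyset)=0$. Nemhauser, Wolsey and Fisher [5] prove that starting from $\emptyset$ and adding an element of largest marginal gain $k$ times yields value at least $(1-1/e)\max_{|S|\le k}f(S)$. By Theorem 4.1, this guarantee holds for EIL whenever $L$ dominates $C$ and the marginal gains of $\pi$ are evaluated exactly.

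## 5. COMPARISON WITH EARLIER PROOFS

**The distance criterion.** Claim 1 of [1] says that, under high effectiveness, a node $w$ is saved exactly when $r$ plus its distance from the seeds in $G$ is at most its distance from the adversary along $C$-live edges. The proof argues both directions, and the theorem is then reduced to reachability in the inoculation graph.

As [8] points out, the condition is not sufficient. For a small example, take $r=0$, adversary $a$ and seed $s$. Let $a\to y$ and $y\to w$ be $C$-live, and let the only other edges be $s\to a$ and $a\to w$, neither of them $C$-live. Both distances to $w$ equal $2$. Yet $L$ never leaves $s$, and $w$ is infected.

**The repair.** Simpson et al. [8] identify the right principle: the good campaign must be on time along an entire path. They keep the distance criterion and the inoculation graph, add obstruction to both, and state that submodularity can then be verified by inspection.

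Making this precise takes care. Definition 3 of their arXiv version calls $w$ obstructed if every path from the seeds to $w$ contains a node whose $C$-live distance from the adversary is smaller than its distance from the seeds in $G$. Add to our example a path $s\to b\to c\to w$ with no $C$-live edge. This path contains no such node, so $w$ is unobstructed on a literal reading. But $C$ takes $w$ at step $2$, before $L$ can arrive at step $3$. Arrival times must be measured along the particular path, and a complete proof by this route must show that the amended criterion is both necessary and sufficient.

**The present proof.** Section 4.1 needs no such criterion, no obstructed nodes and no auxiliary graph. It consists of a two-line induction and one substitution, and it relies on no outside result. The same lines give three things that [1] handles separately: monotonicity, whose proof is omitted there; several adversaries, which are covered by a remark; and COICM, which receives a second proof.

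## 6. CONCLUSION

We gave a short proof of the submodularity theorem of Budak, Agrawal and El Abbadi. When the limiting campaign wins ties and is at least as effective as the bad campaign on every edge, its growth obeys recurrence (3), whose obstacles do not depend on the seeds. The saved set is then a union over seeds, which gives monotonicity and submodularity together. For constant edge probabilities, any disadvantage for the limiting campaign destroys submodularity on some network.

## 7. REFERENCES

[1] C. Budak, D. Agrawal, and A. El Abbadi. Limiting the spread of misinformation in social networks. In *WWW*, pages 665–674, 2011.

[2] W. Chen, L. V. S. Lakshmanan, and C. Castillo. *Information and Influence Propagation in Social Networks*. Morgan & Claypool, 2013.

[3] O. Garet and R. Marchand. Competition between growths governed by Bernoulli percolation. arXiv:math/0507133, 2005.

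[4] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[5] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1):265–294, 1978.

[6] J. Shi, Q. Fang, X. Rui, J. Zhang, and Z. Wang. Time-critical adversarial influence blocking maximization. arXiv:2511.16068, 2025.

[7] M. Simpson, F. Hashemi, and L. V. S. Lakshmanan. Misinformation mitigation under differential propagation rates and temporal penalties. *PVLDB*, 15, 2022. arXiv:2206.11419.

[8] M. Simpson, V. Srinivasan, and A. Thomo. Reverse prevention sampling for misinformation mitigation in social networks. In *ICDT*, 2020. arXiv:1807.01162.

[9] G. Tong, W. Wu, and D.-Z. Du. On misinformation containment in online social networks. In *NeurIPS*, 2018. arXiv:1809.06486.

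[10] G. Tong, W. Wu, L. Guo, D. Li, C. Liu, B. Liu, and D.-Z. Du. An efficient randomized algorithm for rumor blocking in online social networks. In *INFOCOM*, 2017. arXiv:1701.02368.

[11] P. Wu and L. Pan. Scalable influence blocking maximization in social networks under competitive independent cascade models. *Computer Networks*, 123, 2017.
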